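# Stability of Deterministic Generation in Stochastic Interpolation Models: A Hölder Exponent of Order $d^{-1/2}$ for Arbitrary Bounded Data

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how the noise-to-sample map of a diffusion or flow matching model, also called the Kim–Milman map, depends on the data distribution. Existing stability theorems require a regular target and exclude finite training sets. We remove this requirement. For any two distributions $\mu,\nu$ on the unit ball of $\mathbb R^d$, the two maps differ in $L^2$ by at most $Cd^{1/4}W_1(\mu,\nu)^{c/\sqrt d}$, where $C$ and $c$ are absolute constants. The dimension can be replaced by the doubling dimension of either support, and hence by $\log n$ for a training set of size $n$. The proof uses the closed-form softmax velocity field. We derive an energy identity for the motion of the softmax weights, and show that errors are amplified at rate $O(\sqrt d)$ per noise scale outside an exponentially small set of seeds. The same estimate controls Euler sampling with an estimated velocity field.

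## 1 Introduction

Diffusion and flow matching models are standard tools for generating high-dimensional data (Song et al. 2021; Lipman et al. 2023; Albergo, Boffi, and Vanden-Eijnden 2025). Their deterministic samplers assign one output to each Gaussian seed. A data distribution $\mu$ therefore determines a transport map $T_\mu$, which was introduced for other purposes by Kim and Milman (2012). A basic question is whether a small change in the data causes only a small change in this assignment.

Experiments suggest that it does. Networks trained on disjoint parts of a dataset can produce nearly identical images from the same seed (Kadkhodaie et al. 2024), and the agreement persists across architectures and training procedures (Zhang et al. 2024). Wang, Zavatone-Veth, and Pehlevan (2026) analyze the effect for linear denoisers. These works do not provide a guarantee for general data.

For optimal transport maps, Hölder stability holds over all targets in a bounded set (Delalande and Mérigot 2023). Chewi, Pooladian, and Zhang (2025) began the corresponding study of $T_\mu$, and proved stability in relative Fisher information under a uniform Hessian bound along the flow. Chewi, Eichinger, and Pooladian (2026) obtained nearly Lipschitz stability in Wasserstein distance when one target is regular enough for its map to be Lipschitz. This leaves open the general case, including every finite training set. There the map is discontinuous, and its cells can be curved and non-convex (Pierret et al. 2026). Uniform Grönwall estimates, such as those used for distillation by Gao et al. (2026), can then grow exponentially in the signal-to-noise ratio.

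In this paper, we prove Hölder stability for all bounded targets. Our starting point is the analysis of memorization by Li, Lin, and Yu (2026). They write the oracle velocity as a softmax selector over training samples, unroll the dynamics, and express the endpoint as a selected sample plus propagated errors. To control the selector, they assume a margin and, for some results, that the selected sample does not switch. Comparing two datasets requires handling the seeds on which these conditions fail. We replace the no-switching condition by an exact identity that limits the total motion of the selector on every trajectory.

The main difficulty is the dependence on dimension. Errors grow at a rate given by the covariance of the selector. Its trace is controlled by the Jacobian determinant, but the trace can be of order $d$, so this route leads only to an exponent of order $1/d$. Its Frobenius norm is of order $\sqrt d$ on average, by the derivative formula for the minimum mean squared error (Guo et al. 2011; Eldan 2013). However, Markov's inequality then leaves too many exceptional seeds for any Hölder bound. We show that the rate $\sqrt d$ holds with exponentially high probability, although the sampler receives no fresh randomness after its start.

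Our main results are the following:

- We derive an energy identity for the softmax selector and a Bernstein-type tail bound for error amplification. The dependence of this bound on dimension has the optimal order.
- We prove that $\mu\mapsto T_\mu$ is Hölder continuous in $W_1$ with exponent $c/\sqrt k$, where $k\le 3d$ is the doubling dimension of one support. No density, separation or smoothness is assumed.
- We bound the seed-by-seed error of Euler sampling with an estimated field, without a margin condition or a Lipschitz condition on the estimate.

## 2 Preliminary: Deterministic Generation

Let $X\sim\mu$, and let $Z_1,\eta$ have law $\rho_1=\mathcal N(0,I_d)$, all independent. A linear stochastic interpolation is
$$Z_t=\alpha(t)X+\beta(t)Z_1+\gamma(t)\eta,\qquad t\in[0,1],$$
with the data at $t=0$ and the noise at $t=1$. Put $\sigma^2=\beta^2+\gamma^2$. As usual, we take $u=\alpha/\sigma$ to increase from $0$ to $\infty$ as $t$ decreases from $1$ to $0$.

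Define the *selector* and its mean by
$$\pi_{u,y}(dx)\propto e^{-|y-ux|^2/2}\mu(dx),\qquad m_u(y)=\int x\,\pi_{u,y}(dx).$$
For an empirical measure, $\pi_{u,y}$ is the vector of softmax weights in Proposition 1 of Li, Lin, and Yu (2026). The oracle velocity at $z$ is
$$\frac{\sigma'}{\sigma}z+\Big(\alpha'-\frac{\alpha\sigma'}{\sigma}\Big)m_u(z/\sigma).$$
After dividing the state by $\sigma$, deterministic generation from the seed $z$ becomes
$$\frac{dy_u}{du}=m_u(y_u),\qquad y_0=z. \tag{1}$$
The generated sample is $T_\mu(z)=\lim_{u\to\infty}y_u/u$. It does not depend on the schedule, and the Ornstein–Uhlenbeck schedule gives the definition of Kim and Milman.

### 2.1 Setting and Notation

All data distributions are supported in the closed unit ball, and $\mathcal X=\operatorname{supp}\mu$. We write $G$ for a standard Gaussian vector independent of $X$, $\varphi$ for its density, and $p_u$ for the density of $uX+G$. Define
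$$
\begin{aligned}
\Sigma_u(y)&=u^2\operatorname{Cov}(\pi_{u,y}), &
I_u(y)&=\mathrm{KL}(\pi_{u,y}\|\mu),\\
J_u(y,y')&=\mathrm{KL}(\pi_{u,y}\|\pi_{u,y'})+\mathrm{KL}(\pi_{u,y'}\|\pi_{u,y}),\quad &
\|a\|_{\mathcal X}&=\sup_{x,x'\in\mathcal X}\langle x-x',a\rangle .
\end{aligned}
$$
Note that $\operatorname{tr}\Sigma_u\le u^2$. The seed has law $\rho_1$, except under $\mathbb E_Q$, where it has law $Q$. The letters $C,c$ and the symbol $\lesssim$ refer to absolute constants.

The following condition measures the size of the support.

**Assumption 1.** There is $k\ge1$ such that, for all $x\in\mathcal X$ and $r>0$, the set $\mathcal X\cap B(x,r)$ is covered by at most $2^k$ balls of radius $r/2$ centered in $\mathcal X$.

This excludes no distribution, since a volume comparison shows that $k=3d$ is always valid. For a training set of $n\ge2$ points, $k=\log_2 n$ is also valid.

## 3 Oracle Generation and Error Amplification

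We first describe the exact flow and the motion of its selector. We then bound the factor by which the flow amplifies a perturbation. All proofs are in the appendix.

### 3.1 Dynamics of the Softmax Selector

The first proposition collects basic properties of (1). Part (i) is standard, and existence of the limit is known more generally (Chewi, Eichinger, and Pooladian 2026).

**Proposition 1.**

(i) For $u>0$, $\nabla m_u=\Sigma_u/u$, and $z\mapsto y_u$ is a diffeomorphism that sends $\rho_1$ to $p_u$.

(ii) The limit $T_\mu$ exists almost surely and has law $\mu$. For $U>0$, the remainder $A_U=y_U-UT_\mu$ satisfies $\mathbb E e^{\langle h,A_U\rangle}\le e^{|h|^2/2}$ for all $h\in\mathbb R^d$.

(iii) Any two solutions $y_u,y_u'$ of (1) satisfy
$$u\frac{d}{du}\,\frac{|y_u-y_u'|^2}{2}=J_u(y_u,y_u').$$

By (iii), two trajectories never approach each other, and they separate at a rate equal to the disagreement between their selectors.

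To measure the motion of a single selector, define
$$g_{u,y}(x)=\langle y-ux,\;ux-um_u(y)\rangle,\qquad V_u(y)=\operatorname{Var}_{\pi_{u,y}}(g_{u,y}).$$
Along a trajectory, $g_{u,y}(x)$ is the derivative of the logit of $x$ with respect to $\log u$. Thus $V_u$ is the squared Fisher–Rao speed of the selector.

**Proposition 2.** For every seed and every $U>0$,
$$\int_0^U V_u(y_u)\frac{du}{u}=I_U(y_U)-\frac12\operatorname{tr}\Sigma_U(y_U)+\int_0^U\operatorname{tr}\Sigma_u(y_u)\frac{du}{u}.$$

Proposition 2 allows the selector to switch, but limits the total energy spent on switching. Up to sign and an additive constant, $I_u-\frac12\operatorname{tr}\Sigma_u$ is the integrand of the entropy functional of Perelman (2002) and Ni (2004). Here it is differentiated along the sampler.

### 3.2 Amplification along Oracle Trajectories

By Proposition 1(i), an infinitesimal perturbation grows by a factor of at most $e^{\Lambda_U}$ up to level $U$, where
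$$\Lambda_U=\int_0^U\|\Sigma_u(y_u)\|_F\,\frac{du}{u}.$$

**Theorem 1.** Under Assumption 1, let $U\ge e$ and $S=\log U$. For every seed law $Q$ with $\kappa=\mathrm{KL}(Q\|\rho_1)<\infty$,
$$\mathbb E_Q\Lambda_U\le C\Big(\sqrt{kS(S+\kappa)}+\kappa\Big).$$
Consequently, for every $\delta\in(0,1)$, a Gaussian seed satisfies
$$\Lambda_U\le C\Big(\sqrt{kS\big(S+\log(1/\delta)\big)}+\log(1/\delta)\Big)$$
with probability at least $1-\delta$.

In particular, amplification is at most $U^{C\sqrt k}$ outside a set of seeds of measure $1/U$.

The proof has two parts. Under a sufficiently spread-out law, integration by parts shows that a large covariance forces the selector to move quickly, which Proposition 2 limits. An arbitrary $Q$ may instead concentrate on decision boundaries, so we compare it with regularized laws that minimize entropy plus transport cost. Proposition 1(iii) bounds the total error of this comparison, over all noise levels, in terms of $\kappa$.

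Theorem 1 also controls finite perturbations. For an absolutely continuous path $\tilde y$ on $[0,U]$, define its residual by
$$\operatorname{res}(\tilde y)=|\tilde y_0-z|+\int_0^U\Big|\frac{d\tilde y_u}{du}-m_u(\tilde y_u)\Big|\,du .$$

**Corollary 1.** Under Assumption 1, let $q\ge1$, $U\ge e$ and $\lambda_q=C(\sqrt{kq}+q)$. Every random path $\tilde y$, with any dependence on the seed, satisfies
$$\mathbb P\big(|\tilde y_U-y_U|>1\big)\le U^{-q}+U^{\lambda_q}\,\mathbb E\operatorname{res}(\tilde y).$$

## 4 Generation under Perturbations

We apply Corollary 1 to two kinds of path: the oracle trajectory of another distribution, and the Euler trajectory of an estimated field.

### 4.1 Generation under a Change of Data

**Theorem 2.** Let $\mu$ satisfy Assumption 1, and let $\nu$ be any distribution on the unit ball. For every $q\ge2$,
$$\|T_\mu-T_\nu\|_{L^q(\rho_1)}\le C(k+q)^{1/4}\,W_1(\mu,\nu)^{c/(\sqrt{kq}+q)} .$$

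The ambient dimension does not appear, and nothing further is required of $\nu$. Taking $q=2$ and the two general choices of $k$ gives the following statement.

**Corollary 2.** For all distributions $\mu,\nu$ on the unit ball of $\mathbb R^d$,
$$\|T_\mu-T_\nu\|_{L^2(\rho_1)}\le Cd^{1/4}\,W_1(\mu,\nu)^{c/\sqrt d}.$$
If $\mu$ is supported on $n\ge2$ points, the same bound holds with $d$ replaced by $\log_2n$.

Thus moving, reweighting, adding or deleting training samples changes the output of most seeds by a small amount, provided the change is small in transport distance. Since $W_1\le W_2$, the bounds also hold with $W_2$.

### 4.2 Euler Generation under Estimation Error

Let $\hat m_u$ be any measurable estimate of $m_u$ with values in the unit ball. For $h=U/K$ and $u_j=jh$, consider
$$\hat y_0=z,\qquad \hat y_{j+1}=\hat y_j+h\,\hat m_{u_j}(\hat y_j),\qquad j=0,\dots,K-1.$$
This is the DDIM update (Song, Meng, and Ermon 2021) in the coordinates of (1). We unroll it, remove the remaining seed term, and define the output and the estimation error by
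$$\hat X=\frac{\hat y_K-z}{U}=\frac1K\sum_{j<K}\hat m_{u_j}(\hat y_j),\qquad
\varepsilon=\frac1K\sum_{j<K}\mathbb E\big|\hat m_{u_j}(\hat y_j)-m_{u_j}(\hat y_j)\big|.$$

**Theorem 3.** Under Assumption 1, for all $U\ge e$ and $K\ge1$,
$$\mathbb E|\hat X-T_\mu(z)|^2\le C\sqrt k\,\Big(\frac1U+U^{C\sqrt k}\Big(\varepsilon+\frac1K\Big)\Big).$$

The three terms account for early stopping, estimation and discretization. For an empirical target, the theorem says that the sampler ends near the same training sample as the oracle. The error $\varepsilon$ is measured along the sampler's own iterates. It is bounded by the uniform error of $\hat m$, but not in general by the training loss alone.

## 5 Examples

We examine the sharpness of the bounds through analytic examples.

First, let $\mu$ be uniform on $\{-e_1,e_1\}$, and obtain $\nu$ by moving mass $\tau$ from one point to the other. Then $W_1(\mu,\nu)=2\tau$, while $\|T_\mu-T_\nu\|_{L^q}\ge2\tau^{1/q}$. No exponent larger than $1/q$ is possible, so the exponent in Theorem 2 has the optimal order when $q\ge k$.

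Second, let $\mu$ be uniform on the unit ball, and let $\mathrm H$ denote differential entropy. Liouville's formula gives
$$\sqrt d\,\mathbb E\Lambda_U\ge\mathbb E\int_0^U\operatorname{tr}\Sigma_u(y_u)\frac{du}u=\mathrm H(p_U)-\mathrm H(\rho_1)\ge d\log U+\mathrm H(\mu)-\mathrm H(\rho_1).$$
Hence the term $\sqrt k\log U$ in Theorem 1 has the optimal order. The next example shows that the square root persists for the operator norm.

**Proposition 3.** For infinitely many $n$, there are a uniform distribution on $n$ points of a unit ball and a level $U\le C\sqrt{\log n}$ such that
$$\mathbb E\int_0^U\|\Sigma_u(y_u)\|_{\mathrm{op}}\frac{du}u\ge c\sqrt{\log n}.$$

Proposition 3 limits arguments that integrate a norm of the velocity gradient along trajectories. It is not a lower bound for Theorem 2, because successive expansions may act in different directions.

## 6 Conclusion and Future Work

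The noise-to-sample map is Hölder stable over all bounded data distributions, with an exponent of order at least the inverse square root of the doubling dimension. The proof combines an energy identity for the softmax selector with an entropy bound that controls rare sets of seeds. We have not determined whether the order $k^{-1/2}$ is optimal for the map itself in $L^2$. By Proposition 3, a polynomial improvement along these lines would have to track the directions of expansion as well as their size.

## References

- Albergo, M. S.; Boffi, N. M.; and Vanden-Eijnden, E. 2025. Stochastic interpolants: A unifying framework for flows and diffusions. *JMLR* 26.
- Altschuler, J. M.; and Chewi, S. 2024. Shifted composition II: Shift Harnack inequalities and curvature upper bounds. Preprint.
- Chewi, S.; Eichinger, K.; and Pooladian, A.-A. 2026. Near-Lipschitz stability of the Kim–Milman flow map. arXiv:2606.23383.
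- Chewi, S.; Pooladian, A.-A.; and Zhang, M. S. 2025. Stability of the Kim–Milman flow map. arXiv:2511.01154.
- Crippa, G.; and De Lellis, C. 2008. Estimates and regularity results for the DiPerna–Lions flow. *J. Reine Angew. Math.* 616.
- Csiszár, I. 1975. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3.
- Delalande, A.; and Mérigot, Q. 2023. Quantitative stability of optimal transport maps under variations of the target measure. *Duke Math. J.* 172.
- Eldan, R. 2013. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23.
- Gao, W.; Li, M.; Shi, L.; and Zhou, H. 2026. A quantitative approximation framework for flow distillation in diffusion models. arXiv:2606.03820.
- Guo, D.; Wu, Y.; Shamai, S.; and Verdú, S. 2011. Estimation in Gaussian noise: Properties of the minimum mean-square error. *IEEE Trans. Inf. Theory* 57.
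- Jordan, R.; Kinderlehrer, D.; and Otto, F. 1998. The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.* 29.
- Kadkhodaie, Z.; Guth, F.; Simoncelli, E. P.; and Mallat, S. 2024. Generalization in diffusion models arises from geometry-adaptive harmonic representations. *ICLR*.
- Kim, Y.-H.; and Milman, E. 2012. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.* 354.
- Li, Y.; Lin, S.; and Yu, Z. 2026. A theoretical analysis of memory and overfitting phenomena in stochastic interpolation models. arXiv:2606.08554.
- Lipman, Y.; Chen, R. T. Q.; Ben-Hamu, H.; Nickel, M.; and Le, M. 2023. Flow matching for generative modeling. *ICLR*.
- Ni, L. 2004. The entropy formula for linear heat equation. *J. Geom. Anal.* 14.
- Perelman, G. 2002. The entropy formula for the Ricci flow and its geometric applications. arXiv:math/0211159.
- Pierret, E.; Hertrich, J.; Hurault, S.; and Delon, J. 2026. Tessellations of semi-discrete flow matching. arXiv:2605.07513.
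- Song, J.; Meng, C.; and Ermon, S. 2021. Denoising diffusion implicit models. *ICLR*.
- Song, Y.; et al. 2021. Score-based generative modeling through stochastic differential equations. *ICLR*.
- Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.
- Wang, B.; Zavatone-Veth, J.; and Pehlevan, C. 2026. A random matrix theory perspective on the consistency of diffusion models. arXiv:2602.02908.
- Zhang, H.; et al. 2024. The emergence of reproducibility and consistency in diffusion models. *ICML*.

## Appendix A: Proofs of the Main Results

We use two standard facts. The first is the entropy inequality
$$\int f\,dP\le\mathrm{KL}(P\|P')+\log\int e^f\,dP'.$$

The second is Dudley's tail bound (Vershynin 2018, Theorem 8.1.6). Let $(W_x)_{x\in T}$ be a process on a metric space with $\|W_x-W_{x'}\|_{\psi_2}\le K\operatorname{dist}(x,x')$, and let $\mathcal N(T,\epsilon)$ be the covering number. For $\tau\ge0$, with probability at least $1-2e^{-\tau^2}$,
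$$\sup_{x,x'}|W_x-W_{x'}|\le CK\Big(\int_0^\infty\sqrt{\log\mathcal N(T,\epsilon)}\,d\epsilon+\tau\operatorname{diam}T\Big).$$

### A.1 Proof of Proposition 1: The Oracle Flow

*Proof.* (i) Differentiating the selector gives $\nabla m_u=u\operatorname{Cov}(\pi_{u,y})$. Thus $m_u$ is smooth, bounded and $u$-Lipschitz, and (1) defines a flow of diffeomorphisms. Differentiating $p_u(y)=\int\varphi(y-ux)\mu(dx)$ gives $\partial_up_u+\operatorname{div}(p_um_u)=0$. The flow therefore sends $p_0=\rho_1$ to $p_u$.

(ii) Let $B_u=y_u-um_u(y_u)$. By (i), it has the law of $\mathbb E[G\mid uX+G]$, so $\mathbb E|B_u|\le\sqrt d$. Since $\frac d{du}(y_u/u)=-B_u/u^2$, the limit $T_\mu$ exists almost surely. Its law is $\mu$, because $y_u/u$ has the law of $X+G/u$. Moreover,
$$A_U=\int_U^\infty B_u\,\frac{U\,du}{u^2}$$
is an average of the $B_u$. Two applications of Jensen's inequality give the moment bound.

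(iii) The log-density of $\pi_{u,y'}$ relative to $\pi_{u,y}$ is $u\langle y'-y,x\rangle$ plus a constant. Hence
$$J_u(y,y')=u\langle y'-y,\,m_u(y')-m_u(y)\rangle,$$
and the claim follows from (1). ∎

### A.2 Proof of Proposition 2: The Energy Identity

*Proof.* Let a dot denote the derivative in $s=\log u$ along the trajectory, and put $b=um_u(y_u)$. Then $\dot y=b$, and the derivative of the logit $-|y-ux|^2/2$ is $g(x)$. For a smooth family of functions $f$,
$$\frac d{ds}\int f\,d\pi=\int\dot f\,d\pi+\operatorname{Cov}_\pi(f,g).$$

Set $f_1=|ux-b|^2$ and $f_2=\langle y-b,ux-b\rangle$. Then $g=f_2-f_1$, and $\log(d\pi/d\mu)$ equals $f_2-f_1/2$ plus a constant. The derivative of $\log(d\pi/d\mu)$ has $\pi$-mean zero. Also, $\int\dot f_1\,d\pi=2\operatorname{tr}\Sigma$, because $ux-b$ has mean zero. Therefore
$$\dot I=\operatorname{Cov}_\pi(f_2-f_1/2,\,g),\qquad \frac d{ds}\operatorname{tr}\Sigma=2\operatorname{tr}\Sigma+\operatorname{Cov}_\pi(f_1,g).$$
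It follows that
$$\frac d{ds}\Big(I-\frac12\operatorname{tr}\Sigma\Big)=V-\operatorname{tr}\Sigma.$$
Both $I$ and $\Sigma$ vanish at $u=0$, so integration proves the identity. ∎

### A.3 Proof of Theorem 1

We first record the consequences of Assumption 1 that the proof needs.

**Lemma S1.** There are absolute constants $c_0>0$ and $C_0\ge1$ with the following property. Suppose that a random vector $A$ satisfies $\mathbb Ee^{\langle h,A\rangle}\le e^{|h|^2}$ for all $h$.

(a) For $q\ge1$, we have $(\mathbb E\|A\|_{\mathcal X}^q)^{1/q}\le C\sqrt{k+q}$.

(b) If $x_0\in\mathcal X$, $u>0$, and $\hat x$ is a point of $\mathcal X$ nearest to $x_0+A/u$, then
$$\mathbb E\exp\big(c_0(u^2|\hat x-x_0|^2-C_0k)_+\big)\le2 .$$

*Proof.* Iterating Assumption 1 gives $\mathcal N(\mathcal X\cap B(x_0,r),\epsilon)\le(4r/\epsilon)^k$ for $\epsilon\le r$. By Dudley's bound, for an absolute constant $C_1\ge1$,
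$$\mathbb P\Big(\sup_{x\in\mathcal X\cap B(x_0,r)}|\langle x-x_0,A\rangle|>C_1r(\sqrt k+\tau)\Big)\le2e^{-\tau^2}. \tag{2}$$
Taking $r=2$ proves (a).

For (b), let $D=u|\hat x-x_0|$. Minimality gives $D^2\le2u\langle\hat x-x_0,A\rangle$. Put $C_0=64C_1^2$, and let $\varrho\ge\sqrt{C_0k}$. Applying (2) with $r=2\varrho/u$ and $\tau=\varrho/(8C_1)$ yields
$$\mathbb P(\varrho<D\le2\varrho)\le2e^{-\varrho^2/C_0}.$$
A dyadic sum gives $\mathbb P(D^2-C_0k>t)\le4e^{-t/C_0}$ for $t\ge0$. Integrating proves (b) with $c_0=1/(5C_0)$. ∎

**Lemma S2.** For $U\ge1$, we have $\mathbb E_QI_U(y_U)\le\kappa+1+k\log(8U)$.

*Proof.* Partition $\mathcal X$ into at most $(8U)^k$ Borel cells of diameter at most $1/U$. Let $Y=UX+G$, let $B$ be the cell containing $X$, and let $\bar x_B$ be the mean of $\mu$ conditioned on $B$. Restrict the integral defining $p_U$ to $B$ and apply Jensen's inequality. This gives
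$$\frac{d\pi_{U,Y}}{d\mu}(X)=\frac{\varphi(G)}{p_U(Y)}\le\frac{\exp\big(U\langle G,X-\bar x_B\rangle+\frac12\big)}{\mu(B)}.$$
The right side has expectation at most $e(8U)^k$. Given $Y$, the law of $X$ is $\pi_{U,Y}$, so Jensen's inequality gives $\mathbb Ee^{I_U(Y)}\le e(8U)^k$. Proposition 1(i) and the entropy inequality finish the proof. ∎

We next work at a fixed level $u$ and omit it from the notation. Write $b(y)=um_u(y)$, so that $\nabla b=\Sigma$ and $\nabla\log p=b-y$. Let $\mathbb E_y$ denote expectation over independent $x,x'\sim\pi_y$. Set
$$R^2=8C_0k,\qquad \Delta=u(x-x'),\qquad \chi=\mathbf 1\{|\Delta|\le R\}.$$
We split the covariance $2\Sigma(y)=\mathbb E_y\Delta\Delta^\top$ using
$$N(y)=\mathbb E_y[\chi\,\Delta\Delta^\top],\qquad F(y)=\mathbb E_y[(1-\chi)|\Delta|^2].$$
These quantities satisfy
$$0\preceq N\preceq2\Sigma,\qquad 2\operatorname{tr}\Sigma\le R^2+F,\qquad 2\|\Sigma\|_F\le\|N\|_F+F. \tag{3}$$

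The relative speed of two logits is
$$a_y=g_y(x)-g_y(x')=\langle\Delta,\;y+b(y)-ux-ux'\rangle,\qquad \mathbb E_ya_y^2=2V(y). \tag{4}$$
With $\phi(t)=t/(1+t^2)$ and $\vartheta(t)=t\phi(t)$, define
$$\xi(y)=\mathbb E_y\big[\chi\,\Delta\,\phi(a_y/R^2)\big],\qquad \Theta(y)=\mathbb E_y\big[\chi\,\vartheta(a_y/R^2)\big].$$
We will use
$$\phi^2\le\vartheta\le\min(1,t^2),\qquad \phi'=(1-\vartheta)(1-2\vartheta)\ge1-3\vartheta.$$
The field $\xi$ is smooth and bounded. Its derivative is also bounded, because $\mathcal X$ is bounded and $\nabla a_y=\Delta+\Sigma\Delta$.

**Lemma S3.** At every point,
$$\frac{\operatorname{div}(p\,\xi)}{p}\ge\frac{\|N\|_F^2}{2R^2}-6R^2\Theta-2F .$$

*Proof.* Let $w=\varphi(y-ux)\varphi(y-ux')/p(y)$. Then
$$p\,\xi=\iint\chi\,\Delta\,\phi(a_y/R^2)\,w\,\mu(dx)\mu(dx'),\qquad \langle\Delta,\nabla\log w\rangle=-a_y .$$
Since $\Delta$ and $\chi$ do not depend on $y$,
$$\frac{\operatorname{div}(p\,\xi)}p=\mathbb E_y\Big[\chi\,\phi'(a_y/R^2)\frac{|\Delta|^2+\Delta^\top\Sigma\Delta}{R^2}\Big]-R^2\Theta .$$
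By $\phi'\ge1-3\vartheta$, the right side is at least
$$\frac{\operatorname{tr}(N\Sigma)}{R^2}-3(1+\operatorname{tr}\Sigma)\Theta-R^2\Theta.$$
Now use (3), $R\ge1$ and $\Theta\le1$. ∎

The next lemma compares these quantities at two points.

**Lemma S4.** For all $y,y'$, with $J=J(y,y')$:

(a) $|\langle\xi(y),y'-y\rangle|\le\Theta(y)+16J$;

(b) $\|N(y')\|_F^2\le8\|N(y)\|_F^2+16R^4J$;

(c) $R^2\Theta(y)\lesssim V(y')/R^2+R^2J+F(y)+F(y')$.

*Proof.* Put $h=y'-y$, $L=\log(d\pi_{y'}/d\pi_y)$ and $\Upsilon(t)=\min(t^2,|t|)$. We have
$$J=\int L(e^L-1)\,d\pi_y\ge\frac12\int\Upsilon(L)\,d\pi_y.$$
Also, $\langle\Delta,h\rangle=L(x)-L(x')$ and $\Upsilon(t-t')\le4\Upsilon(t)+4\Upsilon(t')$. Together with symmetry in $y,y'$, this gives
$$\mathbb E_y\Upsilon(\langle\Delta,h\rangle)\le16J,\qquad \mathbb E_{y'}\Upsilon(\langle\Delta,h\rangle)\le16J. \tag{5}$$
Part (a) follows, since $|vt|\le v^2+\Upsilon(t)$ whenever $|v|\le1$.

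Let $f,f'$ be the densities of $\pi_y^{\otimes2},\pi_{y'}^{\otimes2}$ relative to $\mu^{\otimes 2}$, and let $H^2=\int(\sqrt f-\sqrt{f'})^2d\mu^{\otimes2}$. Squared Hellinger distance is at most either relative entropy, so $H^2\le\min(2,J)$. We also have
$$f'\le2f+2(\sqrt f-\sqrt{f'})^2, \tag{6}$$
and the same inequality with $f,f'$ exchanged. Thus $N(y')\preceq2N(y)+B$ for some $B\succeq0$ with $\operatorname{tr}B\le2R^2H^2$. Taking Frobenius norms and using $H^4\le2J$ proves (b).

For (c), let $v=b(y')-b(y)$, and let $\bar b$ be the midpoint of $b(y)$ and $b(y')$. Then $v=\int(ux-\bar b)\,d(\pi_{y'}-\pi_y)$. The squared Hellinger distance between $\pi_y$ and $\pi_{y'}$ is at most $J/2$, so Cauchy–Schwarz gives
$$|v|^2\le J\big(\operatorname{tr}\Sigma(y)+\operatorname{tr}\Sigma(y')+|v|^2/2\big).$$
Treating the cases $J\le1$ and $J>1$ separately, and using (3), we obtain
$$\min(R^2,|v|^2)\le2R^2J+F(y)+F(y'). \tag{7}$$
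By (4), $a_y=a_{y'}-\langle\Delta,h\rangle-\langle\Delta,v\rangle$. Therefore
$$\chi\,\vartheta(a_y/R^2)\le3\Big(\frac{a_{y'}^2}{R^4}+\Upsilon(\langle\Delta,h\rangle)+\frac{\min(R^2,|v|^2)}{R^2}\Big).$$
Finally, (6) gives $\Theta(y)\le2\mathbb E_{y'}[\chi\,\vartheta(a_y/R^2)]+2J$. Substituting (4), (5) and (7) proves (c). ∎

We now regularize the law of the trajectory. The construction is a three-marginal version of the variational step of Jordan, Kinderlehrer, and Otto (1998). For $s\ge0$ and $u=e^s$, define
$$\mathcal E(s)=\inf\Big\{\sum_{i=1}^2\mathrm{KL}\big(\operatorname{Law}(Y_i)\,\|\,p_u\big)+\mathbb E\Big[\frac{R^2}2|Y_0-Y_1|^2+\frac14|Y_0-Y_2|^2+\frac14|Y_1-Y_2|^2\Big]\Big\}.$$
The infimum is over random triples in which $Y_0$ has the law of $y_u$ under $Q$. We will use $Y_2$ to control $F$ and $Y_1$ to control $N$.

**Lemma S5.** The infimum is attained, and $\mathcal E$ is nondecreasing with values in $[0,2\kappa]$. At every $s>0$ where $\mathcal E$ is differentiable, any minimizer satisfies
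$$\mathcal E'(s)=\mathbb E\Big[R^2J(Y_0,Y_1)+\frac12J(Y_0,Y_2)+\frac12J(Y_1,Y_2)\Big]. \tag{8}$$
In particular, $\int_0^S\mathcal E'(s)\,ds\le2\kappa$.

*Proof.* The objective is weakly lower semicontinuous, and sublevel sets of relative entropy are tight. A minimizer therefore exists. Its three marginals have finite second moments, by the entropy inequality and the Gaussian tails of $p_u$. Relative entropy is preserved by the flow, so the choice $Y_1=Y_2=Y_0$ has value $2\kappa$.

Move all three points of a minimizer by the flow from level $s$ to level $s'$. The resulting triple is admissible at $s'$ and has the same entropies. Let $\mathcal G(s')$ be its objective value. Then $\mathcal E\le\mathcal G$, with equality at $s$. By Proposition 1(iii), $\mathcal G$ is nondecreasing. Hence $\mathcal E(s')\le\mathcal E(s)$ for $s'<s$.

The bound $J_u(y,y')\le u^2|y-y'|^2$ justifies differentiating $\mathcal G$ under the expectation. Its derivative at $s$ is the right side of (8). Since $\mathcal G-\mathcal E$ has a minimum at $s$, the two derivatives agree whenever $\mathcal E'(s)$ exists. ∎

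In the next two lemmas, fix such an $s$ and a minimizing triple.

**Lemma S6.** We have $\mathbb EF(Y_0)+\mathbb EF(Y_1)\lesssim1+\mathcal E'(s)$.

*Proof.* We first derive an optimality condition by a mixture variation, as in Csiszár (1975). Let $r$ be the density of $Y_2$ relative to $p$. Put
$$\bar Y=\frac{Y_0+Y_1}2,\qquad \ell(y)=\log r(y)+\frac12|y-\bar Y|^2.$$
The part of the quadratic cost that depends on $Y_2$ is $\frac12|Y_2-\bar Y|^2$.

Draw $Y^*\sim p$ independently. Let $\tilde Y=Y^*$ if $\ell(Y^*)<\ell(Y_2)$, and let $\tilde Y=Y_2$ otherwise. Its relative density $\tilde r$ is at most $r+1$, so it has finite entropy and second moment.

Now replace $Y_2$ by $\tilde Y$ with probability $\epsilon$. By convexity of $t\log t$ and monotone convergence, the right derivative of the entropy at $\epsilon=0$ is $\int(\tilde r-r)\log r\,dp$, with the value $-\infty$ allowed. The right derivative of the objective is therefore $\mathbb E[\ell(\tilde Y)-\ell(Y_2)]$. Minimality makes this nonnegative, so $\ell(Y^*)\ge\ell(Y_2)$ almost surely. Since $p>0$ everywhere, Fubini's theorem shows that for almost every $h\in\mathbb R^d$,
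$$\ell(Y_2+h)\ge\ell(Y_2)\quad\text{almost surely}. \tag{9}$$

We next use the shift argument by which a one-sided curvature bound makes a score sub-Gaussian (see Altschuler and Chewi 2024). Given the triple, draw $X^*\sim\pi_{Y_2}$. The pair $(X^*,Y_2)$ has law $r(y)\varphi(y-ux)\,\mu(dx)\,dy$. With $\zeta=2Y_2-\bar Y$, inequality (9) gives
$$\frac{r(Y_2+h)\,\varphi(Y_2+h-uX^*)}{r(Y_2)\,\varphi(Y_2-uX^*)}\ge\exp\big(\langle h,uX^*-\zeta\rangle-|h|^2\big).$$
By translation invariance of Lebesgue measure, the left side has conditional expectation at most $1$ given $X^*$. Apply this to a countable dense set of admissible $h$ and use Fatou's lemma. Almost surely,
$$\mathbb E\big[e^{\langle h,\zeta-uX^*\rangle}\mid X^*\big]\le e^{|h|^2}\quad\text{for all }h.$$

Let $\hat x$ be a measurable choice of a point of $\mathcal X$ nearest to $\zeta/u$. It depends only on the triple. Set
$$f(x)=c_0\big(u^2|x-\hat x|^2-C_0k\big)_+.$$
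Lemma S1(b), applied conditionally on $X^*$, gives $\mathbb E\int e^f\,d\pi_{Y_2}=\mathbb Ee^{f(X^*)}\le2$. For $i=0,1$, the entropy inequality and Jensen's inequality now yield
$$\mathbb E\int f\,d\pi_{Y_i}\le\mathbb EJ(Y_i,Y_2)+\log2 .$$
Finally, since $R^2=8C_0k$,
$$(1-\chi)|\Delta|^2\le2\big(|\Delta|^2-4C_0k\big)_+\le\frac4{c_0}\big(f(x)+f(x')\big).$$
Thus $F(Y_i)\le(8/c_0)\int f\,d\pi_{Y_i}$, and (8) completes the proof. ∎

**Lemma S7.** We have $\mathbb E\|N(Y_0)\|_F^2\lesssim\mathbb EV(Y_0)+k\,(1+\mathcal E'(s))$.

*Proof.* For small $|\epsilon|$, the map $y\mapsto y+\epsilon\xi(y)$ is a diffeomorphism. Applying it to $Y_1$ changes the entropy by
$$\mathbb E\big[\log p(Y_1)-\log p(Y_1+\epsilon\xi(Y_1))-\log\det(\mathrm{Id}+\epsilon\nabla\xi(Y_1))\big].$$
We may differentiate at $\epsilon=0$, since $\xi$ and $\nabla\xi$ are bounded and $|\nabla\log p(y)|\le|y|+u$. Minimality gives
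$$\mathbb E\,\frac{\operatorname{div}(p\,\xi)}p(Y_1)=\mathbb E\Big\langle\xi(Y_1),\;R^2(Y_1-Y_0)+\frac12(Y_1-Y_2)\Big\rangle .$$

By Lemma S4(a) and (8), the right side is at most $(R^2+\frac12)\mathbb E\Theta(Y_1)+16\mathcal E'(s)$. Lemmas S3 and S6 then imply
$$R^{-2}\,\mathbb E\|N(Y_1)\|_F^2\lesssim R^2\,\mathbb E\Theta(Y_1)+1+\mathcal E'(s).$$
Next apply Lemma S4(b,c) with $y=Y_1$ and $y'=Y_0$. Using (8) and Lemma S6 again,
$$
\begin{aligned}
\mathbb E\|N(Y_0)\|_F^2&\le8\,\mathbb E\|N(Y_1)\|_F^2+16R^2\mathcal E'(s),\\
R^2\,\mathbb E\Theta(Y_1)&\lesssim R^{-2}\,\mathbb EV(Y_0)+1+\mathcal E'(s).
\end{aligned}
$$
The last three inequalities and $R^2=8C_0k$ prove the lemma. ∎

*Proof of Theorem 1.* Evaluate all functions at $u=e^s$ and $y=y_u$. The bounds for $Y_0$ in Lemmas S6 and S7 depend only on $Q$ and $\mathcal E'$, and they hold for almost every $s$. Lemmas S5 and S6, together with (3), give
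$$\int_0^S\mathbb E_QF\,ds\lesssim S+\kappa,\qquad \int_0^S\mathbb E_Q\operatorname{tr}\Sigma\,ds\lesssim kS+\kappa .$$

The range $u\le1$ contributes at most $1/2$ to $\int\operatorname{tr}\Sigma_u\,du/u$. Proposition 2 and Lemma S2 therefore give
$$\int_0^S\mathbb E_QV\,ds\lesssim kS+\kappa .$$
By Lemmas S5 and S7, it follows that
$$\int_0^S\mathbb E_Q\|N\|_F^2\,ds\lesssim k(S+\kappa).$$
Using (3) and Cauchy–Schwarz, we conclude that
$$\mathbb E_Q\Lambda_U\le\frac12+\frac12\int_0^S\mathbb E_Q\big(\|N\|_F+F\big)\,ds\lesssim\sqrt{kS(S+\kappa)}+\kappa .$$

For the tail bound, let $\mathcal A$ be the event that $\Lambda_U$ exceeds this bound evaluated at $\kappa=\log(1/\delta)$. Suppose that $\rho_1(\mathcal A)>\delta$. Then $Q=\rho_1(\cdot\mid\mathcal A)$ has relative entropy less than $\log(1/\delta)$, which contradicts the first assertion. ∎

### A.4 Proof of Corollary 1

*Proof.* We integrate the velocity gradient along the reference trajectory, in the manner of Crippa and De Lellis (2008). Since $|x|\le1$ on $\mathcal X$, we have $d\pi_{u,y+h}/d\pi_{u,y}\le e^{2u|h|}$. Hence
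$$\Sigma_u(y+h)\preceq3\Sigma_u(y)\qquad\text{for }u\le U\text{ and }|h|\le\frac1{2U}.$$

Until $|\tilde y_u-y_u|$ reaches $1/(2U)$, Proposition 1(i) and Grönwall's inequality give
$$|\tilde y_u-y_u|\le\operatorname{res}(\tilde y)\,e^{3\Lambda_U}.$$
If the right side is less than $1/(2U)$, this threshold is never reached on $[0,U]$.

By Theorem 1 with $\delta=U^{-q}$, we have $2Ue^{3\Lambda_U}\le U^{\lambda_q}$ outside an event of probability at most $U^{-q}$. Markov's inequality gives
$$\mathbb P\big(\operatorname{res}(\tilde y)\ge U^{-\lambda_q}\big)\le U^{\lambda_q}\,\mathbb E\operatorname{res}(\tilde y).$$
A union bound finishes the proof. ∎

### A.5 Proof of Theorem 2 and Corollary 2

*Proof.* Let $W=W_1(\mu,\nu)>0$ and $U=W^{-1/(\lambda_q+q+2)}$. It suffices to treat $W\le1$ and to prove
$$\|T_\mu-T_\nu\|_{L^q}\lesssim(k+q)^{1/4}U^{-1/2}. \tag{10}$$
This is immediate if $U<e$, so assume $U\ge e$.

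Let $\tilde y$ be the trajectory for $\nu$ from the same seed, with field $m_u^\nu$ and density $p_u^\nu$. The closed form gives
$$p_u^\nu(y)\big(m_u^\nu(y)-m_u(y)\big)=\int\big(x-m_u(y)\big)\varphi(y-ux)\,(\nu-\mu)(dx).$$
We have $\|\varphi(\cdot-a)-\varphi(\cdot-a')\|_{L^1}\le|a-a'|$. The integrand is therefore a $(1+2u)$-Lipschitz function of $x$, from the unit ball into $L^1(dy;\mathbb R^d)$. Integrating against an optimal coupling yields
$$\mathbb E|m_u^\nu(\tilde y_u)-m_u(\tilde y_u)|\le(1+2u)W.$$
Thus $\mathbb E\operatorname{res}(\tilde y)\le2U^2W$. By Corollary 1, the event $\mathcal B=\{|\tilde y_U-y_U|\le1\}$ has probability at least $1-3U^{-q}$.

It remains to pass from level $U$ to the endpoints. Let $P$ be a point of $\mathcal X$ nearest to $T_\nu$, and put $D=|T_\nu-P|$. Then $D\le2$ and $\mathbb ED\le W$. With $A=y_U-UT_\mu$ and $A'=\tilde y_U-UT_\nu$,
$$T_\mu-P=(T_\nu-P)+\frac{y_U-\tilde y_U-A+A'}U .$$
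Take the inner product with $T_\mu-P$, which is a difference of two points of $\mathcal X$. On $\mathcal B$, this gives
$$|T_\mu-T_\nu|^2\le2|T_\mu-P|^2+2D^2\le8D+\frac{2\big(2+\|A\|_{\mathcal X}+\|A'\|_{\mathcal X}\big)}U .$$

By Proposition 1(ii), Lemma S1(a) applies to both $A$ and $A'$. Moreover,
$$\|\sqrt D\|_{L^q}\le\sqrt2\,W^{1/q}\le\sqrt2/U.$$
The complement of $\mathcal B$ contributes at most $2\cdot3^{1/q}/U$ to the $L^q$ norm. These bounds prove (10).

Corollary 2 is the case $q=2$, with $k=3d$ or $k=\log_2n$. ∎

### A.6 Proof of Theorem 3

*Proof.* Let $\tilde y$ be the piecewise linear interpolation of the iterates. Its speed is at most $1$, so $\|\tilde y_u\|_{\mathcal X}\le\|z\|_{\mathcal X}+2U$. Differentiating the selector gives
$$\partial_um_u(y)=\operatorname{Cov}_{\pi_{u,y}}\big(x,\;\langle y,x\rangle-u|x|^2\big),$$
whose norm is at most $\|y\|_{\mathcal X}+u$. Since $\|\nabla m_u\|_{\mathrm{op}}\le u$, the function $u\mapsto m_u(\tilde y_u)$ is Lipschitz with constant $\|z\|_{\mathcal X}+4U$. Lemma S1(a) now gives
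$$\mathbb E\operatorname{res}(\tilde y)\le U\varepsilon+Uh\big(\mathbb E\|z\|_{\mathcal X}+4U\big)\lesssim\sqrt k\,U^3\Big(\varepsilon+\frac1K\Big).$$

The unrolled oracle output
$$\bar X=\frac{y_U-z}U=\frac1U\int_0^Um_u(y_u)\,du$$
lies in the convex hull of $\mathcal X$. We have $\hat X-\bar X=(\tilde y_U-y_U)/U$ and $|\hat X-\bar X|\le2$. Corollary 1 with $q=1$ therefore yields
$$\mathbb E|\hat X-\bar X|^2\lesssim\frac1U+\sqrt k\,U^{C\sqrt k}\Big(\varepsilon+\frac1K\Big).$$

Finally, $U(T_\mu-\bar X)=z-A_U$. Taking the inner product with $T_\mu-\bar X$ gives
$$\mathbb E|T_\mu-\bar X|^2\le\frac{\mathbb E\|z\|_{\mathcal X}+\mathbb E\|A_U\|_{\mathcal X}}U\lesssim\frac{\sqrt k}U .$$
The two estimates prove the theorem. ∎

### A.7 Proof of Proposition 3

*Proof.* Let $L$ be a large integer and $M=\lceil e^L\rceil$. First consider one block: the uniform law on the coordinate vectors of $\mathbb R^M$, with its level denoted by $v$. The weights are $w_i\propto e^{vy_i}$, and $dy_i/dv=w_i$.

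With probability $1-o(1)$, we have $\max_i|z_i|\le2\sqrt L$, and then $|y_i|\le2\sqrt L+v$ for all $i$ and $v$. At $v=\sqrt L/10$, every weight is then at most $e^{0.42L}/M<1/3$.

At $v=5\sqrt L$, the state has the law of $vX+G$. When $\max_i|G_i|\le2\sqrt L$, one coordinate of this vector exceeds all the others by at least $\sqrt L$. Hence some weight exceeds $2/3$ with probability $1-o(1)$.

With probability at least $1/2$, both events hold, and some $w_i$ crosses $[1/3,2/3]$ between these two levels. In this range, every logit has derivative $vy_j+v^2w_j=O(L)$ with respect to $\log v$. The crossing therefore occupies an interval of length at least $c/L$ in $\log v$. On this interval,
$$\|\Sigma\|_{\mathrm{op}}\ge v^2w_i(1-w_i)\ge cL. \tag{11}$$

Now take the product of $L$ such blocks. Scale block $j$ by $e^{-\theta_j}/\sqrt L$, where the $\theta_j$ are independent and uniform on $[0,5]$. The resulting law is uniform on $n=M^L$ points of the unit ball. Its flow factorizes, with block $j$ at level $v_j=ue^{-\theta_j}/\sqrt L$.

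For fixed $u\in[5L,14L]$, the variable $\log(v_j/\sqrt L)$ is uniform on an interval of length $5$ containing $[\log(1/10),\log5]$. Each block thus satisfies (11) independently, with probability at least $c/L$ over its seed and scale. At least one block does so with probability bounded below by a positive constant.

Integrating over $u\in[5L,14L]$ gives an expectation of at least $cL$. Some fixed choice of the scales achieves this bound. Since $\log n$ is of order $L^2$, the claim holds with $U=14L$. ∎
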